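# A Short Proof of Convergence for an Adaptive Priority Policy in Multiclass M/GI/1 Queues with Bernoulli Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharya, Georgiadis and Tsoucas proved that an adaptive version of Klimov's priority rule drives a separable convex cost of the running average delays to its minimum, almost surely, in a stable $M/GI/1$ queue with Bernoulli feedback and square-integrable service times. We give a short proof that uses no stochastic approximation and derives the conservation laws it needs. It covers every continuously differentiable convex cost and every update schedule whose gaps near time $t$ are $o(t)$. The theorem averages the delays of all nodes up to a common time. For a separable cost with a unique minimizer, optimality also holds when delays are averaged over a common number of jobs. An example shows that this last statement can fail when the minimizer is not unique.

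**Keywords:** Stochastic Scheduling, Klimov's Model, Adaptive Control, Conservation Laws.

## 1 Introduction

One server attends a set $\mathcal N:=\{1,\dots,N\}$ of first-come-first-served nodes, all empty at time $0$. Node $i$ receives an exogenous Poisson stream of rate $\lambda_i$, and its service times have distribution $B_i$. A job completed at node $i$ moves to node $j$ with probability $p_{ij}$ and departs with the remaining probability. Arrival streams, service times and routing choices are independent.

A policy is *admissible* if it never idles while jobs are present, never interrupts a service, and has no advance knowledge of arrivals, service times or routing choices. Let $\bar R_i(n)$ be the average delay in node $i$ of the first $n$ jobs to enter it. Let $\hat R_i(t)$ be the average delay in node $i$ of the jobs completed there by time $t$.

**Separable minimization** Let $\phi(x)=\sum_i\phi_i(x_i)$, with each $\phi_i$ convex and continuously differentiable. The two averages lead to two problems over admissible policies.

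**Problem (S)** Minimize $\limsup_{n\to\infty}\phi(\bar R(n))$.

**Problem (S′)** Minimize $\limsup_{t\to\infty}\phi(\hat R(t))$.

Bhattacharya, Georgiadis and Tsoucas [4] posed Problem (S) and proposed a policy $\pi$ that repeatedly applies Klimov's algorithm [8] to the gradient of the cost at the current delay estimates. Their main result, Theorem 1 of [4], says that the cost of these estimates converges almost surely to its minimum over the achievable region. Priorities may change inside busy periods, and service times need only have second moments. To allow this, the proof in [4] develops a stochastic approximation theorem, a perturbation analysis of Klimov's algorithm and a coupling with an auxiliary policy. It takes thirteen lemmas, of which the first, on conservation laws, is quoted.

We prove the theorem from two lemmas, both established here. The first is a conservation law that holds along almost every sample path of any admissible policy. Once it is available, the analysis of $\pi$ is deterministic. The second is an elementary fact about ties in Klimov's algorithm. We need it at only one input, the gradient at a worst limit point of the estimates, so no uniform perturbation bounds arise. Convexity then finishes the proof. The argument uses neither separability nor the quadratic remainder bound imposed on $\phi$ in [4].

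The theorem implies that $\pi$ solves Problem (S′). It also implies that $\pi$ solves Problem (S) if, for instance, the minimizer is unique. In [4] the implication for (S) is asserted without restriction. The Appendix shows that some restriction is necessary. This does not affect Theorem 1 of [4], which we prove in full.

We know of no other proof of that theorem, but our ingredients have clear antecedents. The achievable region is due to Tsoucas [13]. Its derivation from a quadratic function of the queue lengths is due to Bertsimas, Paschalidis and Tsitsiklis [3]. Our Lemma 1 is a sample-path version of their computation and of steady-state work decomposition laws such as those of Glazebrook and Niño-Mora [6]. The dual interpretation of Klimov's algorithm and its insensitivity to ties belong to the theory of extended polymatroids; see Bertsimas and Niño-Mora [2].

Policy $\pi$ is a stochastic form of the Frank–Wolfe method [5], whose deterministic convergence needs only a continuous gradient [15]. Related gradient rules have been analyzed by differential equations and fluid limits [9], [12], and our use of time windows proportional to $t$ is in that tradition. Short analyses for Lipschitz gradients appear in Neely [11] and in AmaniHamedani and Walton [1]. There the payoffs are bounded and each round solves a single linearized problem, so the two difficulties of [4] are absent. Li and Neely [10] treat convex delay costs in queues without feedback, using different policies that are updated at the ends of busy periods.

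The policy is defined in §2. In §3 we prove the theorem, given the conservation law. That law is proved in §4, where we also return to Problems (S) and (S′).

Statements about random quantities hold almost surely. We write $\langle\cdot,\cdot\rangle$ for the inner product in $\mathbf R^N$, and $C$ for constants that depend only on the queueing model.

## 2 A policy for convex minimization

### 2.1 Preliminaries

Let $P:=(p_{ij})$ and let $\beta_i>0$ be the mean of $B_i$. The assumptions on the queue are those of [4].

**(C.1)** Every node can be reached from a node with a positive arrival rate.

**(C.2)** $I-P$ is invertible.

**(C.3)** Every $B_i$ has a finite second moment.

**(C.4)** $\lambda^T(I-P)^{-1}\beta<1$.

The throughputs $\alpha_i>0$ solve $\alpha_j=\lambda_j+\sum_i\alpha_ip_{ij}$. For $i\in S\subseteq\mathcal N$, let $a_i^S$ be the mean service that a job now entering node $i$ receives until it first leaves $S$. Put $a_i^S:=0$ for $i\notin S$. Then

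$$a_i^S=\beta_i+\sum_jp_{ij}a_j^S,\qquad 0<a_i^S\le a_i^{\mathcal N},\qquad i\in S. \tag{1}$$

Let $\eta_i(t)$ be the number of jobs in node $i$. A priority order *ranks $S$ first* if it places every node of $S$ above every other node. Let $F(S)$ be the long-run time average of $\langle a^S,\eta(t)\rangle$ under such a fixed order. Lemma 1 will show that this average exists and is the same for all such orders. By Little's law it is the constant $F(S)$ of [4]. With $\ell_S(x):=\sum_ia_i^S\alpha_ix_i$, set

$$\mathcal A:=\{x:\ \ell_{\mathcal N}(x)=F(\mathcal N),\ \ \ell_S(x)\ge F(S)\text{ for all }S\subset\mathcal N\},\qquad y^*:=\min_{x\in\mathcal A}\phi(x). \tag{2}$$

The set $\mathcal A$ is compact, because the singletons bound the coordinates below and the equality then bounds them above. We will see that it is nonempty.

Let $T_0:=0$ and let $T_j$ be the end of the $j$th busy period. The $j$th *cycle* consists of that busy period and the idle period before it. We use the following standard fact, as does [4].

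**(B)** Under any admissible policy, the vectors recording the length of a cycle and its number of services at each node are i.i.d. and square integrable. Their law does not depend on the policy.

To see this, attach to each exogenous job its whole route and all its service times. Its number of visits and total service are square integrable by (C.2) and (C.3). The total workload is that of a stable $M/GI/1$ queue, whatever the policy. In such a queue, square-integrable service times give a square-integrable busy period, both in length and in number of jobs [14]. Wald's second identity extends this to the number of visits to each node.

Let $A_i(t)$ be one plus the number of services completed at node $i$ by time $t$, and let $\tau:=E[T_1]$. The strong law at the times $T_j$, together with monotonicity of $A_i$, gives

$$T_j/j\to\tau,\qquad A_i(t)/t\to\alpha_i. \tag{3}$$

We count every visit to a node as a job. If immediate returns to the same node are not counted, the job count has rate $(1-p_{ii})\alpha_i$, and the arguments below apply with delays normalized by that rate.

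### 2.2 The policy

We write Klimov's algorithm, (A.1) in [4], in terms of a residual vector $d$.

**Algorithm (A.1)** Given $c\in\mathbf R^N$, start with $S:=\mathcal N$ and $d:=c$. Repeat the following round until $S$ is empty.

*Step 1.* Let $\nu:=\min_{i\in S}d_i/a_i^S$, and choose any node $j\in S$ attaining the minimum.

*Step 2.* Replace $d$ by $d-\nu a^S$, and then remove $j$ from $S$.

An *output* for $c$ is any priority order obtained in this way, with nodes removed later having higher priority.

Define

$$\theta_i(t):=\frac1{A_i(t)}\int_0^t\eta_i(s)\,ds,\qquad \xi_i(t):=\frac{t}{A_i(t)}\,\partial_i\phi(\theta(t)). \tag{4}$$

Policy $\pi$ has update instants $0=\sigma_0\le\sigma_1\le\cdots$, which are stopping times tending to infinity. Services that begin in $[\sigma_m,\sigma_{m+1})$ are selected according to an output for $\xi(\sigma_m)$. Ties may be broken in any nonanticipative way.

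Let $\sigma(t)$ be the last update instant in $[0,t]$. We assume

**Condition (U′)** $\sigma(t)/t\to1$.

Condition (U) of [4] requires, for some fixed $L$, an update in every interval $[T_{nL},T_{(n+1)L})$. By (3) it implies (U′).

## 3 Convergence under policy π

### 3.1 Preliminaries

**Theorem 1** *Assume (C.1)–(C.4) and (U′), and let $\phi:\mathbf R^N\to\mathbf R$ be convex and continuously differentiable. Then under $\pi$,*

$$\lim_{t\to\infty}\phi(\theta(t))=y^*.$$

Taking $t=T_{nL}$ gives Theorem 1 of [4].

It is convenient to replace the random denominator in (4) by its asymptotic value. Set

$$Q_i(t):=\frac1{\alpha_i}\int_0^t\eta_i(s)\,ds,\qquad x(t):=\frac{Q(t)}t .$$

The idea is to look backward from a time $t$ at which $\phi(x(t))$ is close to its upper limit. Over a window $[rt,t]$ the gradient is nearly constant, and $\pi$ minimizes the corresponding linear cost. If the upper limit exceeded $y^*$, the cost at time $rt$ would therefore exceed the upper limit by a fixed amount, which is impossible for large $t$.

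### 3.2 A conservation law and a result on ties

**Lemma 1** *Assume (C.1)–(C.4). For each $S\subseteq\mathcal N$ there is a constant $F(S)$ such that, under every admissible policy,*

$$\ell_S(Q(t))=F(S)\,t+H_S(t)+o(t). \tag{5}$$

*Here $H_S$ is a nondecreasing step function with $H_S(0)=0$. It jumps only when a service begins outside $S$ while a job is present in $S$. In particular $H_{\mathcal N}=0$.*

The proof is in §4.1. We record three consequences, valid under every admissible policy.

First, $x(t)\ge0$ and $\ell_{\mathcal N}$ has positive coefficients. So (5) shows that $x(t)$ is bounded and that all its limit points lie in $\mathcal A$. Hence

$$\liminf_{t\to\infty}\phi(x(t))\ge y^*. \tag{6}$$

Second, fix $0<r<1$. Each $Q_i$ is nondecreasing, so (5) for $S=\mathcal N$ gives $|Q(t)-Q(s)|\le C(1-r)t+o(t)$, uniformly for $rt\le s\le t$. Since $x(t)-x(s)=(Q(t)-Q(s))/t-(1-s/t)x(s)$, we get

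$$\limsup_{t\to\infty}\ \sup_{rt\le s\le t}|x(s)-x(t)|\le C(1-r). \tag{7}$$

Third, (3), the boundedness of $x(t)$ and the continuity of $\nabla\phi$ give

$$\theta(t)-x(t)\to0,\qquad \xi_i(t)-\partial_i\phi(x(t))/\alpha_i\to0. \tag{8}$$

**Lemma 2** *Every $c\in\mathbf R^N$ has a neighborhood $O$ and a representation*

$$c=\sum_{S\subseteq\mathcal N}\nu_S\,a^S,\qquad \nu_S\ge0\ \text{ for }S\ne\mathcal N, \tag{9}$$

*such that every output for every input in $O$ ranks $S$ first whenever $\nu_S\neq0$.*

**Proof** Run the algorithm on $c$. After each round, $d$ is nonnegative and vanishes outside the remaining set. Thus $\nu\ge0$ in all rounds but the first, and $d=0$ at the end. This gives (9), with $\nu_S$ the value of $\nu$ in the round that starts from $S$, and $\nu_S=0$ if there is no such round. The output ranks $S$ first whenever $\nu_S\ne0$.

The representation does not depend on how ties are broken. This is clear for the first coefficient and the first residual. Afterwards, as long as $S$ is larger than the support of $d$, we have $\nu=0$, and the round merely removes a node outside that support. So $d$ next changes when $S$ equals its support, and the change is determined by $d$ alone. Hence every output for $c$ has the required property.

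Finally, fix a priority order. If nodes are removed as that order prescribes, with $\nu=d_j/a_j^S$, the residuals are linear in the input. The inputs for which the order is an output are therefore defined by weak linear inequalities, and form a closed set. There are finitely many such sets, so some neighborhood $O$ of $c$ misses all those that do not contain $c$. Every output for an input in $O$ is then an output for $c$. □

### 3.3 Proof of Theorem 1

Fix a sample path on which (3), (5) and (U′) hold. All choices below may depend on this path. By (6) and (8), it suffices to show that $\bar y:=\limsup_{t\to\infty}\phi(x(t))$ is at most $y^*$.

From now on let $t\to\infty$ along a sequence on which $x(t)\to z$, where $\phi(z)=\bar y$. Put $g:=\nabla\phi(z)$ and apply Lemma 2 to $c:=(g_i/\alpha_i)_{i\in\mathcal N}$. Then (9) says that $\langle g,\cdot\rangle=\sum_S\nu_S\,\ell_S(\cdot)$.

By (7), (8) and the continuity of $\nabla\phi$, we can fix $r\in(0,1)$ so that $\xi(s)\in O$ for all $s\in[r^2t,t]$ once $t$ is large. By (U′), for large $t$ every order used in $[rt,t]$ was computed at an instant in $[r^2t,t]$. Whenever $\nu_S\ne0$, all these orders rank $S$ first, so $H_S(t)=H_S(rt)$. By (5), the window average

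$$w(t):=\frac{Q(t)-Q(rt)}{(1-r)t}$$

satisfies $\ell_S(w(t))\to F(S)$ for each such $S$. If $x^*$ minimizes $\phi$ over $\mathcal A$, it follows from (2) and the signs in (9) that

$$\langle g,w(t)\rangle\ \longrightarrow\ \sum_S\nu_SF(S)\ \le\ \sum_S\nu_S\,\ell_S(x^*)=\langle g,x^*\rangle. \tag{10}$$

Since $x(t)=r\,x(rt)+(1-r)\,w(t)$,

$$\langle g,x(t)-z\rangle=r\,\langle g,x(rt)-z\rangle+(1-r)\,\langle g,w(t)-z\rangle .$$

The left side tends to $0$. By convexity, $\langle g,v-z\rangle\le\phi(v)-\bar y$ for every $v$. Taking $v=x(rt)$ shows that the first term on the right has upper limit at most $0$. Taking $v=x^*$ and using (10) shows that the second has limit at most $(1-r)(y^*-\bar y)$. Therefore $0\le(1-r)(y^*-\bar y)$. □

## 4 Two results on long-run averages

Section 4.1 completes the proof of Theorem 1. Section 4.2 translates the theorem into statements about delays.

### 4.1 Proof of Lemma 1

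We use the martingale strong law [7, Theorem 2.18]: if square-integrable martingale differences $e_k$ have conditional variances $v_k$ with $\sum_kv_k/k^2<\infty$ almost surely, then $\sum_{k\le n}e_k=o(n)$ almost surely.

Fix $S$ and put $U(t):=\langle a^S,\eta(t)\rangle$, so that $\ell_S(Q(t))=\int_0^tU$. Put $\gamma:=1-\langle a^S,\lambda\rangle$, which is positive by (1) and (C.4).

Call each service and each idle period a *step*. Let step $k=1,2,\dots$ start at time $t_k$ and have length $s_k$. Let $I_k$ be the node served, with $I_k=0$ for an idle period, and let $U_k$ be the value of $U$ at the start of the step. Define

$$D_k:=U_{k+1}-U_k,\qquad W_k:=\gamma s_k+D_k,\qquad Z_k:=\gamma\int_{t_k}^{t_{k+1}}(U-U_k)+\tfrac12D_k^2 .$$

Expanding the square gives

$$\gamma\int_{t_k}^{t_{k+1}}U+\tfrac12\left(U_{k+1}^2-U_k^2\right)=U_kW_k+Z_k. \tag{11}$$

Condition on the history up to the start of step $k$, including the choice of $I_k$. By admissibility, the conditional law of $(W_k,Z_k)$ depends only on $I_k$, and is the same for all policies. If $X$ exogenous jobs arrive during the step, then $W_k^2$ and $|Z_k|$ are at most $C(1+s_k+X)^2$, which is integrable by (C.3). Let $h_i$ and $m_i$ be the means of $W_k$ and $Z_k$ when $I_k=i$. For $i\in\mathcal N$, accounting for arrivals, routing and the completed job,

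$$h_i=\gamma\beta_i+\langle a^S,\lambda\rangle\beta_i+\sum_jp_{ij}a_j^S-a_i^S=\beta_i+\sum_jp_{ij}a_j^S-a_i^S .$$

Thus $h_i=0$ for $i\in S$ by (1), and $h_i>0$ for $i\in\mathcal N\setminus S$.

Let $n=n(t)$ be the number of steps begun by time $t$; by (3), $n=O(t)$. Since $U_k=0$ on idle steps,

$$H_S(t):=\gamma^{-1}\sum_{k\le n}U_kh_{I_k}$$

has the properties stated in the lemma. Summing (11) yields

$$\gamma\int_0^{t_{n+1}}U+\tfrac12U_{n+1}^2=\gamma H_S(t)+\sum_{k\le n}U_k(W_k-h_{I_k})+\sum_{k\le n}Z_k. \tag{12}$$

*The left side.* Let $K_j$ be the length of cycle $j$ plus its number of steps. By (B), the $K_j$ are i.i.d. and square integrable, so $K_j^2=o(j)$. Every job present in a cycle is served in that cycle, so $U\le CK_j$ throughout cycle $j$. If $t$ lies in cycle $j$, the left side of (12) differs from $\gamma\int_0^tU$ by at most $CK_j^2=o(t)$.

*The first sum.* Its terms are square-integrable martingale differences with conditional variances at most $CU_k^2$. Cycle $j$ has at most $K_j$ steps, all with index $k\ge j$. Hence

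$$\sum_k\frac{U_k^2}{k^2}\le C\sum_j\frac{K_j^3}{j^2}\le C\Big(\sup_j\frac{K_j}{\sqrt j}\Big)\sum_j\frac{K_j^2}{j^{3/2}}<\infty,$$

because the last series has finite expectation. By the martingale strong law, the first sum in (12) is $o(t)$.

*The second sum.* The successive indices $k$ with $I_k=i$ are stopping times, so the corresponding $Z_k$ are i.i.d. with mean $m_i$. By (3), there are $\alpha_it+o(t)$ such indices up to $n$, where $\alpha_0:=1/\tau$. By the ordinary strong law, the second sum is $t\sum_{i=0}^N\alpha_im_i+o(t)$.

Dividing (12) by $\gamma$ proves (5), with $F(S)=\gamma^{-1}\sum_{i=0}^N\alpha_im_i$. □

### 4.2 A variant of Theorem 1

**Theorem 2** *Assume the hypotheses of Theorem 1.*

*(a) Every admissible policy satisfies $\liminf_t\phi(\hat R(t))\ge y^*$, and under $\pi$ we have $\phi(\hat R(t))\to y^*$. Thus $\pi$ solves Problem (S′).*

*(b) Let $\phi$ be separable. Every admissible policy satisfies $\limsup_n\phi(\bar R(n))\ge y^*$. Suppose also that each $\phi_i(x_i)$ is constant on the set of minimizers of $\phi$ over $\mathcal A$, as holds when the minimizer is unique. Then under $\pi$ we have $\phi(\bar R(n))\to y^*$, and $\pi$ solves Problem (S).*

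**Proof** The system is empty at $T_j$, so the delays of the first $A_i(T_j)-1$ jobs in node $i$ add up to $\alpha_iQ_i(T_j)$. Any other partial sum of delays lies between two consecutive sums of this kind. By (3) and (7), under every admissible policy,

$$\hat R_i(t)=x_i(t)+o(1),\qquad \bar R_i(n)=x_i(n/\alpha_i)+o(1). \tag{13}$$

Part (a) follows from (6), (8) and Theorem 1.

For (b), let $\psi(s):=\sum_i\phi_i(x_i(s/\alpha_i))$. By (7) and (13), $\psi(s)-\phi(\bar R(\lfloor s\rfloor))\to0$. Rescale $s$ separately in each term of $\psi$. Since $x$ is bounded, (6) gives

$$\int_1^t\psi(s)\,\frac{ds}s=\int_1^t\phi(x(s))\,\frac{ds}s+O(1)\ \ge\ (y^*-o(1))\log t .$$

Hence $\limsup_s\psi(s)\ge y^*$. Under $\pi$, every limit point of $x(t)$ is a minimizer. With the additional hypothesis, each $\phi_i(x_i(t))$ therefore converges, and the limits add up to $y^*$. Thus $\psi(s)\to y^*$. □

## APPENDIX

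## A An example for Problem (S)

By (13), the vector $\bar R(n)$ samples different nodes at different times. We show that, for this reason, the additional hypothesis in Theorem 2(b) cannot simply be dropped. The example is not used in the proofs above.

Take two nodes, no feedback, unit service times, $\lambda=(1/2,1/4)$ and $\phi_i(x_i)=\lambda_ix_i$. Update at every $T_j$. All assumptions of [4] hold.

For two nonpreemptive priority classes, the classical mean waiting times [14] are $b/(1-\rho_h)$ for the higher class and $b/((1-\rho_h)(1-\rho))$ for the lower. Here $\rho_h$ is the load of the higher class, $\rho=3/4$ is the total load, and $b=3/8$ is the mean residual service. Little's law gives

$$F(\{1\})=\tfrac78,\qquad F(\{2\})=\tfrac38,\qquad F(\mathcal N)=\tfrac{15}8 .$$

Since $\phi=\ell_{\mathcal N}$, we have $y^*=15/8$, and either fixed priority order achieves $\phi(\bar R(n))\to y^*$.

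Let $q(t):=t^{-1}\int_0^t\eta_1$. By (13), and (5) for $S=\mathcal N$,

$$\phi(\bar R(n))=y^*+q(t)-q(2t)+o(1),\qquad t=2n. \tag{14}$$

By Lemma 1, the average of $\eta_1$ over a window $[ut,vt]$, with $0\le u<v$ fixed, is at least $7/8+o(1)$. It equals $7/8+o(1)$ if node 1 has priority throughout the window, and $15/8-3/8+o(1)=3/2+o(1)$ if node 2 does.

Let $\Lambda_1,\Lambda_2$ be the arrival counting processes, and put $G(s):=2(1+\Lambda_1(s))-4(1+\Lambda_2(s))$. At an update, $\xi_i(T_j)=\lambda_iT_j/(1+\Lambda_i(T_j))$. So $\pi$ gives priority to node 2 if $G(T_j)>0$, and to node 1 if $G(T_j)<0$. With $t=2n$, consider the event

$$E_n:=\{G>0\text{ on }[t/4,t/2],\ \ G<0\text{ on }[3t/4,2t]\}.$$

By the functional central limit theorem, $G(t\,\cdot)/\sqrt t$ converges in law to a nondegenerate Brownian motion without drift. Hence $\liminf_n\Pr(E_n)>0$, and with positive probability infinitely many $E_n$ occur.

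On such a path, when $E_n$ occurs and $n$ is large, (U′) shows that node 2 has priority on $[t/3,t/2]$ and node 1 has priority on $[t,2t]$. Therefore

$$q(t)\ge\tfrac78+\tfrac16\cdot\tfrac58+o(1),\qquad q(2t)=\tfrac12\left(q(t)+\tfrac78\right)+o(1).$$

By (14), $\limsup_n\phi(\bar R(n))\ge y^*+5/96$ with positive probability. Thus $\pi$ does not solve Problem (S) in this example, although Theorem 1 holds and $\pi$ solves Problem (S′).
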